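\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strongly Convex Problems Can Reproduce the\\ Learning Rate Effects of Any Smooth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two learning rate schedules can train a neural network to the same train loss and to very different test losses. \citet{nakkiran} showed that one such effect, a factor of two in favor of annealing, occurs in two-dimensional least squares. We determine how far this can be taken within convex learning.

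Given any smooth, bounded, positive non-convex loss and a training horizon, we construct a realizable, strongly convex loss on the same data. At every small enough train loss, its ratio of test loss to train loss matches the ratio that the non-convex model has at the horizon. A single convex loss does this for all schedules, minibatch sequences and data distributions, with unchanged learning rates. Moreover, at condition number $\kappa$ the ratio can be essentially any continuous function of the schedule with values in $(1/\kappa,\kappa)$. In particular, annealing can beat every non-decreasing schedule by a factor approaching $\kappa^2$, the largest possible. The construction has an exponentially large initial loss and need not be twice differentiable at its minimizer. We prove that the first feature is unavoidable, and that the second is unavoidable in polynomial dimension.
\end{abstract}

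\section{Introduction}

A large initial learning rate often improves the test loss of a neural network, even when the final train loss is held fixed. \citet{li} proved this for a two-layer network by an argument that relies on non-convexity. \citet{nakkiran} then gave a convex example. In a noiseless least squares problem, stopped at train loss $\eps$, gradient flow has test loss about $3\eps/2$. A phase of large steps before the flow brings this down to $3\eps/4$.

That example lacks several features of non-convex training. As its author points out, it has a single basin of attraction, and minibatch noise plays no part in it. The order of the learning rates plays no part either, because full-batch steps on a quadratic commute. It is natural to expect that some learning rate effects are out of reach of convex problems altogether. Gradient descent on a strongly convex loss is a contraction, while non-convex training can be chaotic and can choose among exponentially many basins.

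We show that, for comparisons at equal train loss, this expectation is false. A contraction fixes the point to which training converges. The ratio of test loss to train loss depends instead on the \emph{direction} from which that point is approached, and the direction can record the outcome of an arbitrary non-convex training run.

\medskip\noindent{\bf Our Contribution.}
\begin{enumerate}
\item Every smooth non-convex loss with values in $[1,\kappa]$ is reproduced by a strongly convex loss of polynomial dimension and condition number $(1+\delta)\kappa$, which is optimal (Theorem~\ref{thm:universal}). The two are trained on the same minibatches with the same learning rates. For the convex loss, all these rates are below the inverse smoothness.
\item At condition number $\kappa$, the test loss at train loss $\eps$ always lies in $[\eps/\kappa,\kappa\eps]$. Inside this range, any continuous dependence on the schedule up to a given time can be approximated (Theorem~\ref{thm:any}).
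\item In the worst case, the convex train loss must fall by a factor exponential in the horizon. Losses that are twice differentiable at their minimizer, including least squares, need exponential dimension (Theorem~\ref{thm:lower}).
\end{enumerate}

\noindent{\bf Organization.}
Section~\ref{sec:main} explains the construction and states the results. Section~\ref{sec:discuss} considers what they do and do not say about deep learning. The proofs are in Appendix~\ref{sec:formal}.

\subsection{Related Work}

The closest work is \citet{nakkiran} and its extensions. \citet{wu} obtain a separation at equal train loss for SGD in overparameterized linear regression. \citet{beugnot} treat quadratics on a Hilbert space and show that a constant large rate suffices, with no annealing. In all three papers the loss is quadratic, and the learning rate selects between the top and bottom eigendirections of the train loss. We take from them the protocol and the role of the direction of convergence. Other benefits of large rates in linear models are known; see for example \citet{ranade}. We know of no earlier result that transfers the whole dependence of generalization on the schedule from a non-convex problem to a convex one.

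Gradient methods are known to be expressive in other senses. SGD on a suitable neural network can emulate any efficient learner \citep{abbe}. Online gradient descent can encode polynomial-space computations when the sequence of convex costs is chosen adversarially \citep{chatziafratis}. Certain non-convex gradient methods are approximately equivalent to convex mirror descent \citep{ghai}. In stochastic convex optimization, \citet{amir} and \citet{livni} store information about the sample in tiny perturbations of the iterate. In this way Livni simulates any sample-dependent subgradient oracle of a \emph{convex} loss at a fixed step size. We borrow the use of tiny coordinates, but we simulate non-convex dynamics for all step sizes at once.

Our other ingredients also have precedents. Copies of a model joined by springs appear in elastic averaging \citep{zhang}. Chains that pass information one link per step underlie the classical oracle lower bounds \citep{nesterov}. Exponential weights are a standard way to create a spectral gap \citep{sattinger}. The maximum over nearly orthogonal vectors is due to \citet{feldman}. Our first lower bound rests on non-expansiveness, as does the stability analysis of \citet{hardt}.

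\section{Convex Construction}
\label{sec:main}

Let $\cZ$ be a set of examples, $\cD$ a distribution on it, and $z_1,\dots,z_n$ a sample. For a loss $F(w,z)$, the train and test losses are
\[
\hat F(w)=\frac1n\sum_i F(w,z_i),\qquad F_\cD(w)=\E_{z\sim\cD}F(w,z).
\]
We call $F$ a \emph{strongly convex problem} if every $F(\cdot,z)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and all of them attain the minimum value $0$ at one point $w^*$. Its condition number is $L/\mu$.

A \emph{run} is a sequence of moves, starting from the origin. Each move picks a batch from the sample. It then either takes a gradient step on the batch loss with a rate $\eta\in(0,1]$, or follows the gradient flow of the batch loss for some time. The cap on $\eta$ is a normalization, since rescaling the parameters rescales all rates. The \emph{time} of an iterate is the sum of the rates and flow durations so far, and we assume that it tends to infinity. A time is \emph{visited} if some iterate has that time; every point of a flow counts as an iterate. The same run can be executed on any loss. Our statements hold run by run, so they also cover random batches and random schedules.

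Now let $\ell(\theta,z)$ be a non-convex loss on $\R^d$, and let $\theta(s)$ be its iterate at time $s$. Our convex problem first computes $\theta(S)$, for a given horizon $S$, and then converges along a direction that records it.

\medskip\noindent{\bf Following a non-convex run.}
Suppose the Hessian of $\ell$ has norm at most $\Lambda$. Take $K$ copies of the model, written as $\theta^k=2^kx_k$, fix $\theta^0=0$, and consider
\begin{equation}
\label{eqn:chain}
\sum_{k=1}^K 4^{-k}\Big(\ell(\theta^k,z)+4\Lambda\|\theta^k-\theta^{k-1}\|^2\Big)
\end{equation}
as a function of $x_1,\dots,x_K$. The spring terms equal $4\Lambda\sum_k\|x_k-x_{k-1}/2\|^2$, whose Hessian lies between $2\Lambda$ and $18\Lambda$. The other terms have Hessian of norm at most $\Lambda$. So \eqref{eqn:chain} is strongly convex, with condition number at most $19$. A gradient step in $x$ on the example $z$ acts by
\[
\theta^k\gets\theta^k-\eta\Big(\nabla\ell(\theta^k,z)+8\Lambda(\theta^k-\theta^{k-1})+2\Lambda(\theta^k-\theta^{k+1})\Big),
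\]
where the last term is absent for $k=K$. A copy that agrees with its neighbors therefore takes exactly the non-convex step. The pull of the fixed end travels one link per step, so \emph{the last copy follows the non-convex run exactly for $K$ steps}. This is consistent with convexity because the last copy is stored at scale $2^{-K}$. The proof uses a variant of \eqref{eqn:chain} whose curvature is nearly constant and small compared with $1/\eta$.

\medskip\noindent{\bf Making the outcome visible.}
At scale $2^{-K}$, the last copy hardly affects the loss. We add a variable $y$ on which the loss has exponentially many invariant rays, one for each small cell of the original parameter space. Along the ray of the cell containing $\theta$, example $z$ has curvature proportional to $\ell(\theta,z)$, up to a small error. After time $S$, a weak coupling pushes $y$ onto the ray of $\theta(S)$ and then switches off. Every other coordinate has slightly higher curvature than these rays and decays faster. In the end $y$ accounts for almost all of the loss on every example.

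\begin{definition}
$F$ \emph{reproduces $\ell$ at time $S$ within $\delta$} if the following holds for every sample and every run that visits time $S$. The train loss $\hat F$ exceeds $1$ up to time $S$, and every later iterate $w$ with $\hat F(w)=\eps\le1$ satisfies
\begin{equation}
\label{eqn:repro}
F(w,z)=(1\pm\delta)\,\eps\,\frac{\ell(\theta(S),z)}{\hat\ell(\theta(S))}\qquad\text{for all }z\in\cZ.
\end{equation}
\end{definition}

Here $1\pm\delta$ denotes a factor in $[1-\delta,1+\delta]$. Averaging \eqref{eqn:repro} over $z$ gives, for every distribution $\cD$,
\[
\frac{F_\cD(w)}{\hat F(w)}=(1\pm\delta)\,\frac{\ell_\cD(\theta(S))}{\hat\ell(\theta(S))}.
\]
Every run that switches to gradient flow before time $S$ visits $S$. This includes both optimizers of \citet{nakkiran}. As in that paper, the threshold $\eps\le1$ only sets the scale.

\begin{theorem}
\label{thm:universal}
Let $\ell:\R^d\times\cZ\to[1,\kappa]$ be $C^3$ in $\theta$, with its first three derivatives bounded by $\Lambda$. For all $S\ge1$ and $0<\delta<1$, there is a strongly convex problem $F$ that reproduces $\ell$ at time $S$ within $\delta$. It has $L\le1$, condition number at most $(1+\delta)\kappa$, dimension at most $PS$, and initial loss $F(0,z)\le e^{PS}$, where $P=\mathrm{poly}(d,\Lambda,\kappa,1/\delta)$.
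\end{theorem}

The condition number is optimal. In any strongly convex problem,
\begin{equation}
\label{eqn:sandwich}
\tfrac\mu2\|w-w^*\|^2\le F(w,z)\le\tfrac L2\|w-w^*\|^2 .
\end{equation}
So if $\ell(\theta(S),\cdot)$ takes both values $1$ and $\kappa$, then \eqref{eqn:repro} forces $L/\mu\ge\kappa(1-\delta)/(1+\delta)$.

Inequality \eqref{eqn:sandwich} also confines the ratio of test to train loss to $[\mu/L,L/\mu]$. Within this range we can prescribe it. Define the \emph{pattern} of a run to be its set of visited times in $[0,S]$, together with $S$. The gaps of this set are the learning rates, in order, and its intervals are the stretches of gradient flow. Patterns belong to the compact space $\cA_S$ of closed subsets of $[0,S]$ containing $0$ and $S$, with the Hausdorff metric.

\begin{theorem}
\label{thm:any}
Let $n,S\ge1$, $\kappa>1$, $\delta>0$, and let $G:\cA_S\to(1/\kappa,\kappa)$ be continuous. There are a distribution $\cD$ and a strongly convex problem $F$, with $L\le1$ and condition number at most $\kappa$, for which the following holds with probability one over $n$ samples. In every full-batch run, every iterate $w$ with $\hat F(w)=\eps\le1$ has
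\[
F_\cD(w)=(1\pm\delta)\,G(A)\,\eps ,
\]
where $A$ is the pattern of the run.
\end{theorem}

For instance, take $S=2$. One step of size $1$ followed by gradient flow has pattern $A^*=\{0\}\cup[1,2]$. Counting gradient flow as rate $0$, no non-decreasing schedule has a pattern within $1/10$ of $A^*$. Such a schedule would take a step of size at least $0.8$ ending in $[0.9,1.1]$, and its next step would skip $(1.1,1.7)$. We may thus choose $G$ close to $1/\kappa$ near $A^*$ and close to $\kappa$ on all non-decreasing schedules. \emph{Annealing then beats gradient flow, every constant rate and every warm-up schedule by a factor arbitrarily close to $\kappa^2$}, at every train loss $\eps\le1$. By \eqref{eqn:sandwich}, no larger factor is possible.

Finally, two features of the construction cannot be removed.

\begin{theorem}
\label{thm:lower}
Let $\delta\le1/10$.
\begin{enumerate}
\item There is a loss $\ell$ as in Theorem~\ref{thm:universal}, with $d=1$, $\cZ=\{z_0,z_1\}$ and absolute constants $\kappa,\Lambda$, such that for every $S\ge1$, every strongly convex problem reproducing it at time $S$ within $\delta$ has
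\[
L^2F(0,z_0)\ge\tfrac49\,e^{18(S-1)}.
\]
\item For every $d$ there is a loss $\ell$ as in Theorem~\ref{thm:universal}, with $\kappa=3$ and $\Lambda=O(d^{3/2})$, with the following property. If a strongly convex problem reproduces it at time $1$ within $\delta$, and every $F(\cdot,z)$ is twice differentiable at $w^*$, then its dimension is at least $2^{d/2}$.
\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discuss}

{\bf Implications.}
\begin{itemize}
\item Suppose the learning rate changes the test-to-train ratio of a smooth model, through the choice of basin, minibatch noise, instability or any other mechanism. Then the same change occurs in a problem where every step is a contraction. Measurements of this ratio across schedules therefore cannot, on their own, show that non-convexity is involved.
\item For the same reason, the mere existence of a convex model with the right ratios says nothing about the mechanism in a network. The explanatory value of such a model must come from its simplicity or from its other predictions.
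\item The effect is permanent. On a quadratic, a long final phase of gradient flow erases the effect of earlier steps, unless they cancel the flattest component exactly. Here it persists as $\eps\to0$, however training continues.
\end{itemize}

\noindent{\bf Limitations.}
Our losses are artificial, and we do not propose them as models of neural networks. As in \citet{nakkiran}, the effect is multiplicative, and the test loss tends to zero under every schedule. Theorem~\ref{thm:lower} shows that in general the effect must be tiny compared with the initial loss. The non-convex model is read at one time $S$, fixed in advance. It must be smooth, so ReLU networks are not covered as they stand. The rays we use are invariant, but we do not claim that they attract nearby trajectories. We also do not know whether the dimension must grow with $S$.

\appendix
\section{Formal Statements}
\label{sec:formal}

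Theorems~\ref{thm:universal} and~\ref{thm:any} both follow from Lemma~\ref{lem:main}, which allows update rules that are not gradient steps.

\subsection{Notation and Preliminaries}

We may assume $\Lambda\ge1$ and $\delta\le1/10$. The letter $P$ denotes a quantity bounded by a fixed polynomial in $d,\Lambda,\kappa,1/\delta$. It may grow from one appearance to the next, and it never depends on $S$, $z$ or the run. We write $\E_B$ for the average over the current batch. Fix a smooth $\phi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. We use three standard facts \citep{nesterov,beck}.
\begin{itemize}
\item[(F1)] For a $\mu$-strongly convex, $L$-smooth function, a gradient step with $\eta\le1/L$ is a $(1-\eta\mu)$-Lipschitz map. Gradient flow for time $s$ is an $e^{-\mu s}$-Lipschitz map.
\item[(F2)] If $H\ge0$ is $L$-smooth, then $\|\nabla H\|^2\le2LH$. Hence $\sqrt H$ is $\sqrt{L/2}$-Lipschitz.
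\item[(F3)] If $H$ is finite and convex, its Moreau envelope $\min_p\{H(p)+\frac M2\|y-p\|^2\}$ is convex and $M$-smooth in $y$. Its gradient is $M(y-p)$, where $p$ is the minimizer.
\end{itemize}
We write our estimates for gradient steps. On a stretch of gradient flow, each recursion is to be read as the corresponding differential equation or inequality.

The first lemma provides the invariant rays.

\begin{lemma}
\label{lem:rays}
For $N\ge2$ there are unit vectors $v_1,\dots,v_N$ in dimension $O(\kappa\delta^{-2}\log N)$ with the following property. For every $\rho\in[1,\kappa]^N$ there is a $(1-\delta)$-strongly convex, $(1+\delta)\kappa$-smooth function $R$ with
\[
R(tv_i)=\tfrac12\rho_it^2,\qquad\nabla R(tv_i)=\rho_i\,tv_i\qquad\text{for all $i$ and all }t\in\R.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, normalized random sign vectors in any dimension above $8\kappa\delta^{-2}\log N$ satisfy $\ip{v_i}{v_j}^2\le\delta^2/(2\kappa)$ for all $i\ne j$ with positive probability. Fix such vectors.

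Put $M=(1+\delta)\kappa-(1-\delta)\le2\kappa$ and $\rho_i'=\rho_i-(1-\delta)\in[\delta,\kappa]$, so that $M-\rho_i'\ge\delta\kappa$. Define
\[
b_i=\frac{M\rho_i'}{M-\rho_i'}\in\Big[\delta,\frac{2\kappa}\delta\Big],\qquad H(p)=\frac12\max_i\,b_i\ip{v_i}p^2 .
\]
For $j\ne i$ we have $b_j\ip{v_j}{v_i}^2\le\delta\le b_i$. So index $i$ attains the maximum at every multiple $p$ of $v_i$, and $b_ip\in\partial H(p)$ there. It follows that for $y=tv_i$, the minimizer in (F3) is $p=My/(M+b_i)$. Since $Mb_i/(M+b_i)=\rho_i'$, the envelope has value $\rho_i't^2/2$ and gradient $\rho_i'y$ at $y$. Let $R$ be the envelope plus $(1-\delta)\|y\|^2/2$.
\end{proof}

A smooth coupling has to fade out near the boundary between two cells. To lose no point of $\R^d$, we use the standard covering by $d+1$ shifted grids. For $j=0,\dots,d$, let grid $j$ be the partition of $\R^d$ into half-open cubes of side $h$ whose corners have coordinates in $T_j=h\mathbb Z+jh/(d+1)$. Put $\Delta=h/(8(d+1))$ and
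\[
\omega_j(\theta)=\prod_{i=1}^d\phi\Big(\frac{\mathrm{dist}(\theta_i,T_j)}\Delta-1\Big).
\]
This function is smooth and vanishes near the cell boundaries of grid $j$. Its first two derivatives are at most $\mathrm{poly}(d,1/h)$.

\begin{lemma}
\label{lem:grid}
Let $\theta\in\R^d$. If $\|\theta'-\theta\|\le\Delta$ and $\omega_j(\theta')\ne0$, then $\theta$ and $\theta'$ lie in the same cell of grid $j$. Moreover, for some $j$ we have $\omega_j(\theta')=1$ whenever $\|\theta'-\theta\|\le\Delta$.
\end{lemma}

\begin{proof}
If $\omega_j(\theta')\ne0$, every coordinate of $\theta'$ is more than $\Delta$ away from $T_j$. This gives the first claim. The sets $T_j$ are at least $8\Delta$ apart, so each coordinate of $\theta$ is at distance less than $4\Delta$ from at most one of them. There are $d$ coordinates and $d+1$ sets, so some $T_j$ is at least $4\Delta$ away from every coordinate.
\end{proof}

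\subsection{Main Lemma}

\begin{lemma}
\label{lem:main}
Let $S\ge1$. Let $g(\theta,s,z)\in\R^d$ be $C^2$ in $(\theta,s)\in\R^d\times\R$ and vanish for $s\ge S$, with $g$ and its first two derivatives bounded by $\Lambda$. Let $\ell:\R^d\times\cZ\to[1,\kappa]$ be $\Lambda$-Lipschitz in $\theta$. Given a run, let $\theta$ start at $0$ and move by $-\eta\,\E_Bg(\theta,s,z)$ in a step that starts at time $s$. Let $\theta_\infty$ be its final value.

Then there is a strongly convex problem $F$, with the bounds of Theorem~\ref{thm:universal} on $L$, condition number, dimension and initial loss, such that in every run:
\begin{enumerate}
\item the train loss exceeds $1$ up to time $S$;
\item every iterate $w$ with $\hat F(w)=\eps\le1$ has $F(w,z)=(1\pm\delta)\,\eps\,\ell(\theta_\infty,z)/\hat\ell(\theta_\infty)$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove this with $O(\delta)$ in place of $\delta$. We first build a loss with minimizer $0$ and a nonzero starting point, and we translate and dilate it at the end. Its variables are $w=(u,y)$, where $u=(r,x_1,\dots,x_K)$ consists of a scalar timer $r$ and a chain of vectors $x_k\in\R^{d+1}$. Set
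\[
\lambda=\tfrac14,\qquad\gamma=\frac{(1-3\delta)\lambda}\kappa,\qquad h=\frac\delta{\Lambda\sqrt d},\qquad S'=2S+12,
\]
and take $\Delta$ and $\omega_j$ as above.

\medskip\noindent{\bf The chain.}
Include the time in the state, $\xi=(\theta,s)$, and put
\[
f(\xi,z)=\phi(s+1)\,\big(g(\theta,s,z),\,-1\big).
\]
From $\xi=(0,0)$, the dynamics of the lemma are $\xi\gets\xi-\eta\,\E_Bf(\xi,z)$. The field $f$ vanishes near the point $\xi^0=(0,-2)$, which will be the fixed end of the chain.

For a number $\alpha\in(0,1/2]$ chosen below, write $\xi^k=\xi^0+\alpha^{-k}x_k$ and $x_0=0$. Let $\theta^k$ denote the first $d$ coordinates of $\xi^k$. Let $c_{K+1}=0$ and $c_k=1+\alpha^2c_{k+1}\in[1,2]$. With $\sin$ acting coordinatewise, define
\begin{align*}
E_k(\xi',\xi,z)&=\frac\lambda2\|\xi-\xi'\|^2+\frac{c_k}\alpha\,\big\langle\sin(\alpha(\xi-\xi')),\,f(\xi',z)\big\rangle,\\
C(u,z)&=\frac\lambda2r^2+\sum_{k=1}^K\alpha^{2k}E_k(\xi^{k-1},\xi^k,z).
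\end{align*}
The quadratic part of $C$ is $\frac\lambda2(r^2+\sum_k\|x_k-\alpha x_{k-1}\|^2)$. Its Hessian lies between $\lambda(1-\alpha)^2$ and $\lambda(1+\alpha)^2$. The $k$-th remaining term is
\[
c_k\,\alpha^{2k-1}\Big\langle\sin\Big(\frac{x_k-\alpha x_{k-1}}{\alpha^{k-1}}\Big),\ f\Big(\xi^0+\frac{x_{k-1}}{\alpha^{k-1}},z\Big)\Big\rangle ,
\]
whose Hessian has norm at most $P\alpha^{2k-1}\alpha^{-2(k-1)}=P\alpha$. Terms with $k$ of the same parity involve disjoint variables, so their total Hessian also has norm at most $P\alpha$, for any $K$. Choose $\alpha\ge1/P$ so small that
\begin{equation}
\label{eqn:hessC}
(1-\delta)\lambda I\preceq\nabla^2C\preceq(1+\delta)\lambda I .
\end{equation}
Near $u=0$ only the quadratic part is present, so $C(\cdot,z)$ has minimum value $0$ at $0$.

Start from the point $u_0$ with $r=1$ and $\xi^k=(0,0)$ for all $k\ge1$. It has $\|u_0\|\le2$. We mark the iterates of the run on $C$ alone with bars. A gradient step in $x$ acts by $\bar\xi^k\gets\bar\xi^k-\eta\,\E_BG_k(\bar\xi^{k-1},\bar\xi^k,\bar\xi^{k+1},z)$, where
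\[
G_k(\xi',\xi,\xi'',z)=\nabla_\xi\big[E_k(\xi',\xi,z)+\alpha^2E_{k+1}(\xi,\xi'',z)\big],\qquad E_{K+1}=0.
\]
The map $G_k$ is $P$-Lipschitz, and
\[
G_k(\xi,\xi,\xi,z)=(c_k-\alpha^2c_{k+1})f(\xi,z)=f(\xi,z).
\]
Let $e_k=\|\bar\xi^k-\xi\|$ be the distance to the true state, with $e_{K+1}=0$. For $1\le k\le K$, a step increases $e_k$ by at most $P\eta(e_{k-1}+e_k+e_{k+1})$. Up to time $S'$ we have $e_0\le J:=2+(\Lambda+1)S'$. So the quantity $J+\max_{k\ge1}2^ke_k$, which starts at $J$, grows by a factor of at most $1+4P\eta$ per step. Hence $e_K\le2^{-K}Je^{4PS'}$ up to time $S'$. We can therefore choose $K\le PS$ so that
\begin{equation}
\label{eqn:track}
\|\bar\theta^K-\theta_\infty\|\le\Delta/2\qquad\text{at all visited times in }[S,S'].
\end{equation}

The timer obeys $\bar r\gets(1-\eta/4)\bar r$, so $e^{-s/2}\le\bar r\le e^{-s/4}$ at time $s$. With $q=e^{-S/2}/20$ this gives
\begin{equation}
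\label{eqn:timer}
\bar r\le19q\ \Longrightarrow\ s>S,\qquad\qquad\bar r\ge q\ \Longrightarrow\ s\le S'.
\end{equation}

\medskip\noindent{\bf The rays and the coupling.}
We have $\|\theta_\infty\|\le\Lambda(S+1)$. Consider the cells $Q$, from all $d+1$ grids, that meet the ball of this radius. There are at most $(d+1)(PS)^d$ of them. Lemma~\ref{lem:rays} assigns them unit vectors $v_Q$ in dimension at most $PS$. Let $R_z$ be the function that it gives for the values $\rho_Q=\ell(\theta_Q,z)$, where $\theta_Q$ is the center of $Q$. Put $v_Q=0$ for all other cells.

Let $Q_j(\theta)$ be the cell of grid $j$ containing $\theta$, and set
\[
V(\theta)=\big(\omega_j(\theta)\,v_{Q_j(\theta)}\big)_{j=0}^d .
\]
This map is smooth, and it and its first two derivatives are bounded by $P$. The variable $y=(y^0,\dots,y^d)$ lives in the same space as $V$.

Let $\chi(t)=\phi(t-2)\phi(18-t)$, which equals $1$ on $[3,17]$ and vanishes outside $(2,18)$. Let $\Psi(y)=\phi(2-\|y\|^2)\,y$, which is the identity on the unit ball. With $a=\frac\Delta2\min\{q,\alpha^K\}$, define
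\begin{align*}
W(w)&=-\beta a\,\chi(r/q)\,\big\langle\Psi(y/a),V(\theta^K)\big\rangle,\\
F(w,z)&=C(u,z)+\gamma\sum_{j=0}^dR_z(y^j)+W(w).
\end{align*}
Here $W/(\beta a)$ is a function of $(r/q,\ x_K/\alpha^K,\ y/a)$ whose first two derivatives are bounded by $P$. Thus $\|\nabla W\|\le P\beta$ and $\|\nabla^2W\|\le P\beta/a$. Choose $\beta\in[a/P,1]$ so that
\begin{equation}
\label{eqn:W}
\|\nabla W\|\le\gamma a/2,\qquad\|\nabla^2W\|\le\delta\gamma .
\end{equation}
Note that $\beta\ge e^{-PS}$.

By \eqref{eqn:hessC}, \eqref{eqn:W} and Lemma~\ref{lem:rays}, each $F(\cdot,z)$ is $(1-2\delta)\gamma$-strongly convex and $(1+2\delta)\lambda$-smooth. So $L\le1/2$, and the condition number is $(1+O(\delta))\kappa$. Since $W$ vanishes for $r\le2q$, each $F(\cdot,z)$ has minimum value $0$ at $0$. The dimension is at most $PS$.

\medskip\noindent{\bf The run reaches the right rays.}
Run on $F$ from $(u_0,0)$. Without $W$, the iterates would be $\bar w=(\bar u,0)$. By (F1) and \eqref{eqn:W}, a step takes $\|w-\bar w\|$ to at most $(1-\eta(1-\delta)\gamma)\|w-\bar w\|+\eta\gamma a/2$. Hence $\|w-\bar w\|<a$ at all times. In particular,
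\begin{equation}
\label{eqn:close}
\|y\|<a,\qquad|r-\bar r|\le q,\qquad\|\theta^K-\bar\theta^K\|\le\Delta/2 .
\end{equation}
As $\|y\|<a$, the update of $y^j$ is
\[
y^j\gets y^j-\eta\gamma\,\E_B\nabla R_z(y^j)+\eta\beta\,\chi(r/q)\,\omega_j(\theta^K)\,v_{Q_j(\theta^K)}.
\]
Suppose $\chi(r/q)\ne0$. Then $q\le\bar r\le19q$, so \eqref{eqn:track}, \eqref{eqn:timer} and \eqref{eqn:close} give $\|\theta^K-\theta_\infty\|\le\Delta$. Write $Q_j=Q_j(\theta_\infty)$. By Lemma~\ref{lem:grid}, the last term of the update is then a nonnegative multiple of $v_{Q_j}$. By Lemma~\ref{lem:rays} and induction (or uniqueness of solutions, during a flow), we have $y^j=t_jv_{Q_j}$ at all times, where $t_j\ge0$ and
\begin{equation}
\label{eqn:amp}
t_j\gets\big(1-\eta\gamma\,\E_B\ell(\theta_{Q_j},z)\big)t_j+\eta\beta\,\chi(r/q)\,\omega_j(\theta^K).
\end{equation}

Let $\Pi$ start at $1$ and evolve by $\Pi\gets(1-\eta\kappa\gamma)\Pi$. Take the index $j$ from the second part of Lemma~\ref{lem:grid}, applied to $\theta_\infty$. In each step that starts with $\bar r\in[4q,16q]$, the last term of \eqref{eqn:amp} equals $\eta\beta$. The first such step starts with $\bar r\ge12q$, and each lowers $\bar r$ by at most $4q\eta$. So their rates sum to at least $1$. The first factor in \eqref{eqn:amp} is at least $1-\eta\kappa\gamma$, and we conclude that
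\begin{equation}
\label{eqn:ylower}
\|y\|\ge\beta\,\Pi\qquad\text{whenever }\bar r<4q .
\end{equation}

\medskip\noindent{\bf The rays dominate the loss.}
The gradient of $W$ vanishes when $u=0$, so \eqref{eqn:W} gives $\|\nabla_uW\|\le\delta\gamma\|u\|$. By (F1) and \eqref{eqn:hessC}, each step multiplies $\|u\|$ by at most
\[
1-\eta(1-2\delta)\lambda\ \le\ 1-(1+\delta)\eta\kappa\gamma\ \le\ (1-\eta\kappa\gamma)^{1+\delta},
\]
using Bernoulli's inequality. Therefore $\|u\|\le2\,\Pi^{1+\delta}$ at all times.

Put $\nu=\min\{q,\ (\delta\beta^2/(2\kappa))^{1/\delta}\}$ and $\eps_0=\gamma\nu^2/4\ge e^{-PS}$. Consider an iterate with $\hat F(w)\le\eps_0$. Strong convexity gives $\|w\|\le\nu$. Then $r\le q$, so $W(w)=0$ and $\bar r\le2q$. By \eqref{eqn:timer}, the time exceeds $S$. By \eqref{eqn:ylower}, we have $y\ne0$ and
\[
\|u\|\le2\big(\|y\|/\beta\big)^{1+\delta}\le\frac{2\nu^\delta}{\beta^2}\|y\|\le\frac\delta\kappa\|y\| .
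\]
Hence $0\le C(u,z)\le\lambda\|u\|^2\le\delta\gamma\|y\|^2/2$. Also $|\ell(\theta_{Q_j},z)-\ell(\theta_\infty,z)|\le\Lambda h\sqrt d=\delta$. Since $\ell\ge1$, for every $z$ we obtain
\[
F(w,z)=C(u,z)+\frac\gamma2\sum_j\ell(\theta_{Q_j},z)\,t_j^2=(1\pm2\delta)\,\frac\gamma2\|y\|^2\,\ell(\theta_\infty,z).
\]
Dividing by the average of this identity over the sample gives
\[
\frac{F(w,z)}{\hat F(w)}=(1\pm O(\delta))\,\frac{\ell(\theta_\infty,z)}{\hat\ell(\theta_\infty)} .
\]

Finally, replace $F(w,z)$ by $\eps_0^{-1}F\big((u_0,0)+\sqrt{\eps_0}\,w,\,z\big)$. This preserves $\mu$ and $L$, and the change of variables maps runs to runs with the same rates. The starting point becomes $0$, the threshold $\eps_0$ becomes $1$, and the initial loss is at most $1/\eps_0\le e^{PS}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}
Put $\tau=\delta/(2\Lambda^2)$ and $g(\theta,s,z)=\phi((S-s)/\tau)\,\nabla\ell(\theta,z)$. This field and its first two derivatives are bounded by $P$, so Lemma~\ref{lem:main} applies with $P$ in place of $\Lambda$.

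Consider a run that visits $S$. The trajectories driven by $g$ and by $\nabla\ell$ agree up to the first visited time in $[S-\tau,S]$. From then until time $S$, each moves by at most $\Lambda\tau$, and after time $S$ the first one is constant. So $\|\theta_\infty-\theta(S)\|\le2\Lambda\tau$, which gives $\ell(\theta_\infty,z)=(1\pm\delta)\,\ell(\theta(S),z)$ for all $z$. The theorem follows after dividing $\delta$ by a constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
We apply Lemma~\ref{lem:main} to a rule that records the schedule and the sample. By compactness, $G$ takes values in $[1/\kappa',\kappa']$ for some $\kappa'\in(1,\kappa)$. Fix a small $\delta'>0$. Choose $\zeta$, with $S/\zeta$ an integer at least $3$, so that $G$ differs by at most $\delta'$ on sets within distance $3\zeta$.

\medskip\noindent{\bf Recording the schedule.}
For $0\le j\le S/\zeta-3$, let $\psi_j\ge0$ be smooth, equal to $1$ on $[j\zeta,(j+2)\zeta]$, and zero outside $((j-1)\zeta,(j+3)\zeta)$. Let the vector $m$ start at $0$, and let a step that starts at time $s$ add $\eta\psi_j(s)$ to $m_j$. If the run visits a time $s\in[j\zeta,(j+1)\zeta]$, then the moves covering $[s,s+\zeta]$ give $m_j\ge\zeta$. Conversely, $m_j>0$ only if the run visits a time in $((j-1)\zeta,(j+3)\zeta)$.

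Suppose two runs have final vectors with $\|m-m'\|<\zeta$. Then each time in $[0,S-2\zeta]$ visited by one run is within $3\zeta$ of the pattern of the other. Later times are within $2\zeta$ of $S$. So their patterns $A,A'$ are within distance $3\zeta$, and $|G(A)-G(A')|\le\delta'$. Define
\[
H(m)=\min\Big\{\kappa',\ \inf\big(G(A')+\kappa'\|m-m'\|/\zeta\big)\Big\},
\]
where the infimum is over the pairs $(A',m')$ of all runs. Then $H$ is Lipschitz with values in $[1/\kappa',\kappa']$. Every run ends with $G(A)-\delta'\le H(m)\le G(A)$.

\medskip\noindent{\bf Recording the sample.}
Let $\cD$ be uniform on $\cZ=\{1,\dots,N\}$, with $N\ge\kappa n/\delta'$. Let $p\in\R^N$ start at $0$, and let a step add $\eta\psi_0(s)\,\E_B\mathbf e_z$ to it, where $\mathbf e_z$ is the $z$-th basis vector. At the end of a full-batch run, $p$ is $m_0\ge\zeta$ times the empirical distribution. Let $t_z$ be $np_z/\zeta$, clipped to $[0,1]$. Its final value is $1$ if $z$ is in the sample and $0$ otherwise.

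The updates of $\theta=(m,p)$ have the form required by Lemma~\ref{lem:main}. Use the Lipschitz loss
\[
\ell(\theta,z)=t_z\max\{1,1/H(m)\}+(1-t_z)\max\{1,H(m)\}\ \in[1,\kappa'].
\]
Then $\hat\ell(\theta_\infty)=\max\{1,1/H\}$ and $\ell_\cD(\theta_\infty)=(1\pm\delta')\max\{1,H\}$, so $\ell_\cD/\hat\ell=(1\pm\delta')H$ at $\theta_\infty$. Apply the lemma with accuracy $\delta'$. For small enough $\delta'$, the condition number $(1+\delta')\kappa'$ is at most $\kappa$, and $F_\cD(w)=(1\pm\delta)G(A)\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
{\bf Initial loss.}
Write $u=3\theta-3\pi/2$ and let
\[
\ell(\theta,z_0)=2+\cos u,\qquad\ell(\theta,z_1)=(2+\cos u)\big(2+\sin(u/2)\big).
\]
Train on the sample $\{z_0\}$. Compare two runs, each taking one step of size $\eta_\pm=\frac\pi6\pm\frac14e^{-9(S-1)}\in(0,1)$ and then following gradient flow. The step leads to $u=\pm\frac94e^{-9(S-1)}$. The flow is $\dot u=9\sin u$, which multiplies $\tan(u/2)$ by $e^{9s}$ in time $s$. By time $S$ it has run for at least $S-1$, so $\pm u\in[\pi/2,\pi)$. The ratio $\ell(\theta(S),z_1)/\ell(\theta(S),z_0)$ is then at least $2.7$ in one run and at most $1.3$ in the other.

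Suppose $F$ reproduces $\ell$. Let $w_\pm$ be the points at which the two runs on $F$ reach train loss $1$; this happens during the flow. By \eqref{eqn:repro},
\[
\sqrt{F(w_+,z_1)}-\sqrt{F(w_-,z_1)}\ \ge\ \sqrt{2.43}-\sqrt{1.43}\ \ge\ \tfrac13 .
\]
By (F2), the distance between the runs after their first step is at most
\[
b=\tfrac12e^{-9(S-1)}\sqrt{2LF(0,z_0)} .
\]
Let both flow for the same duration, until one of them reaches train loss $1$, at a point $w'$. By (F1) the other is then within $b$ of $w'$. As it continues down to train loss $1$, convexity gives
\[
\frac d{ds}\|w-w'\|^2=-2\ip{\nabla\hat F(w)}{w-w'}\le-2\big(\hat F(w)-1\big)\le0 .
\]
So $\|w_+-w_-\|\le b$. Now (F2) gives $\frac13\le b\sqrt{L/2}$, which is the claimed bound.

\medskip\noindent{\bf Dimension.}
Let $\cZ$ contain each vector $\sigma\in\{\pm1\}^d$, each set $U\subseteq\{\pm1\}^d$, and one more example $*$, with
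\[
\ell(\theta,\sigma)=2-\sin\ip\sigma\theta,\qquad\ell(\theta,U)=1+2\sum_{\sigma\in U}\phi\big(1-2\|\theta-\sigma\|^2\big),\qquad\ell(\theta,*)=2 .
\]
The bumps have disjoint supports, so $\ell\in[1,3]$ and $\Lambda=O(d^{3/2})$. On the sample $\{\sigma\}$, one step of size $1$ leads to $\theta(1)=\sigma$. There $\ell(\cdot,U)$ equals $3$ if $\sigma\in U$ and $1$ otherwise.

Suppose $F$ reproduces $\ell$ in dimension $D$, with Hessians $H_z\succ0$ at $w^*$. Take this step on $F$ and continue with gradient flow. The iterates tend to $w^*$ without reaching it. Let $u_\sigma$ be a limit point of $(w-w^*)/\|w-w^*\|$. By Taylor expansion and \eqref{eqn:repro},
\[
\frac{u_\sigma^\top H_Uu_\sigma}{u_\sigma^\top H_*u_\sigma}\ge\frac32\cdot\frac{0.9}{1.1}>1\quad\text{if }\sigma\in U,\qquad\qquad
\frac{u_\sigma^\top H_Uu_\sigma}{u_\sigma^\top H_*u_\sigma}\le\frac12\cdot\frac{1.1}{0.9}<1\quad\text{if }\sigma\notin U.
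\]
Suppose $\sum_\sigma c_\sigma u_\sigma u_\sigma^\top=0$ with $c\ne0$. Take $U=\{\sigma:c_\sigma>0\}$. The inner product of this sum with $H_U-H_*$ is strictly positive, a contradiction. So the $2^d$ matrices $u_\sigma u_\sigma^\top$ are linearly independent, and $D^2\ge2^d$.
\end{proof}

\end{document}
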